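# The limits of few-pass top-eigenvector approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tzeng et al. (2022) showed that $q$ passes of randomized SVD find a vector whose Rayleigh quotient is an $\Omega(n^{-1/(2q+1)})$ fraction of the top eigenvalue of a positive semidefinite matrix. They asked what the best algorithm can achieve with a fixed number of passes and linear space. We study this question for arbitrary algorithms that read each entry once per pass. For positive semidefinite matrices, no algorithm exceeds the ratio $\tilde O(n^{-1/(2q+5)})$, so randomized SVD is optimal up to two passes. For weighted signed graphs, the optimal ratio is $\tilde\Theta(n^{-1/2})$. One pass attains it, and $n^{o(1)}$ passes do not improve the exponent. The same tight bound holds for detecting two conflicting groups. Even on unweighted graphs, approximating the top eigenvector or the two-community modularity within $n^{1/4-\varepsilon}$ takes polynomially many passes.

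## 1 INTRODUCTION

When a matrix does not fit in memory, the cost of a spectral method is governed by how often the matrix is read. Following Tzeng et al. (2022), we measure an approximate top eigenvector $\hat u$ of a symmetric $n\times n$ matrix $A$, with largest eigenvalue $\lambda_1>0$, by
$$R(\hat u)=\lambda_1^{-1}\,\frac{\hat u^TA\hat u}{\hat u^T\hat u}.$$
Three uses of this ratio concern us. **(1)** In PCA, $A$ is positive semidefinite (p.s.d.). **(2)** In conflicting-group detection, $A$ is the adjacency matrix of a signed graph (Bonchi et al., 2019). **(3)** In community detection, $A$ is a modularity matrix (Newman, 2006). The last two matrices are indefinite.

Tzeng et al. analyzed the randomized SVD (RSVD) of Halko et al. (2011). On p.s.d. matrices it achieves $R=\Omega(n^{-1/(2q+1)})$ with $q$ passes and $O(n)$ words. For indefinite matrices they obtained this rate by assuming that the positive eigenvalues outweigh the negative ones. Their first open problem asks for the best ratio over all algorithms. An answer must decide whether another method can beat RSVD, and whether their assumption can be avoided.

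In this paper we address both points. The table gives the bounds for fixed $q$ and $\tilde O(n)$ space, omitting logarithmic factors.

| Matrices | Achievable ratio | No algorithm exceeds |
|---|---|---|
| Positive semidefinite | $n^{-1/(2q+1)}$ (Tzeng et al.) | $n^{-1/(2q+5)}$ (Theorem 1) |
| Weighted signed graphs | $n^{-1/2}$ (Theorem 2) | $n^{-1/2}$ (Theorem 3) |
| Unweighted signed graphs | $n^{-1/2}$ (Theorem 2) | $n^{-1/4}$ (Theorem 4) |

Thus extra passes drive the exponent to zero on p.s.d. matrices, and leave it unchanged on weighted signed graphs. For unweighted graphs we do not determine the exponent. We do locate the eigenvalue, $\lambda_1\approx n^{3/4}$, above which two passes over the rows suffice (Theorems 4 and 5). The lower bounds extend to the objectives of applications (2) and (3), whether or not the algorithm is spectral (Theorem 6 and Corollary 1).

Our main technical contributions are two lemmas that limit how quickly a communication protocol can learn a hidden direction. Both use log-Sobolev or transport inequalities, and neither restricts the form of the messages.

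## 2 RELATED WORK

Kuczyński and Woźniakowski (1992) analyzed the power and Lanczos methods with a random start. Lower bounds for algorithms restricted to matrix-vector products were given by Simchowitz et al. (2018) and Bakshi and Narayanan (2023). Kacham and Woodruff (2023) allowed general linear measurements. They showed that constant accuracy needs $\Omega(\ln n/\ln\ln n)$ rounds when each round makes $n^{2-\Omega(1)}$ measurements. Our p.s.d. instance uses a spiked Gaussian matrix and a round-by-round information bound, as do Simchowitz et al. and Kacham and Woodruff.

These lower bounds do not apply to general small-space algorithms. Reductions from streaming algorithms to linear sketches (Li et al., 2014; Ai et al., 2016) rely on updates that cancel one another. Such updates are unavailable when each entry appears once. Garg et al. (2026) treat general multi-pass algorithms, but for detecting planted structures such as sparse principal components.

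On the algorithmic side, bilinear sketches can test positive semidefiniteness (Needell et al., 2022) and estimate eigenvalues with additive error (Swartworth and Woodruff, 2023). Our algorithms adapt these ideas. Additive guarantees for eigenvectors have also been obtained by sampling (Menand and Waingarten, 2026; Bhattacharjee et al., 2026).

Polynomial pass lower bounds are known for certain exact graph problems (Assadi et al., 2019, 2024). Ours allow polynomial approximation factors. Our instance combines a continuous form of pointer chasing (Nisan and Wigderson, 1993) with the clock construction of Kitaev et al. (2002).

## 3 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $J_b$ for the $b\times b$ all-ones matrix. The uniform distribution on $\mathbb S^{r-1}$ is $\omega$. The letters $c,C$ denote positive absolute constants that may change between lines, and $n$ is sufficiently large. A *signed graph* is a symmetric matrix with zero diagonal. It is *unweighted* if its entries lie in $\{0,\pm1\}$.

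**Definition 1.** An *entry stream* lists each $A_{ij}$, $i\le j$, once, in an arbitrary order that is the same in every pass. A *row stream* lists the full rows of $A$ in order. A *$(q,s)$-algorithm* makes $q$ passes and keeps $s$ bits of state. It has unlimited computation and a free read-only random tape, and its output is determined by its final state and the tape. It *guarantees* $\rho$ on a class of matrices if $R(\hat u)\ge\rho$ with probability at least $2/3$ on every input from the class.

Throughout, $s=dn$ with $1\le d\le n$. A lower bound for row streams also holds for entry streams. For our algorithms we count words, as Tzeng et al. do. Our hard instances with real entries can be rounded to multiples of $1/n$. This changes the matrix by at most $1/2$ in norm and affects only constants.

Suppose consecutive parts of a stream belong to different players. After fixing the tape, an algorithm gives a deterministic protocol whose messages are its states. We use the *rectangle property*: the inputs that produce a given sequence of messages form a product of sets, one for each player.

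**Lemma 1** (Bakry and Émery, 1985; Otto and Villani, 2000). *Let $\pi_0$ be a probability measure with density proportional to $e^{-V}$ on a compact connected Riemannian manifold, where $\mathrm{Ric}+\nabla^2V\succeq\kappa>0$. Then:*

1. *$\mathrm{KL}(\pi\|\pi_0)\le\frac1{2\kappa}\mathbb E_\pi\|\nabla\ln\frac{d\pi}{d\pi_0}\|^2$ whenever $\frac{d\pi}{d\pi_0}$ is smooth and positive;*
2. *$W_2^2(\pi,\pi_0)\le\frac2\kappa\mathrm{KL}(\pi\|\pi_0)$ for every $\pi$;*
3. *$\mathrm{Var}_{\pi_0}f\le\frac1\kappa\mathbb E_{\pi_0}\|\nabla f\|^2$ for every smooth $f$.*

Here $W_2$ is the quadratic Wasserstein distance. The Ricci curvature is $r-2$ on $\mathbb S^{r-1}$, and $(r-2)/4$ on $SO(r)$ with the Frobenius metric (Meckes, 2019). We compute $W_2$ using Euclidean or Frobenius distances, which are at most the geodesic ones.

We also need two random-matrix facts.

- For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$. Each side fails with probability at most $e^{-t^2/2}$, and the expected norm is at most $\sqrt n+\sqrt m$ (Davidson and Szarek, 2001).
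- A symmetric $n\times n$ matrix whose upper-triangular entries are independent, centered and bounded by $2$ has norm at most $C(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$ (Vershynin, 2018, Corollary 4.4.8).

## 4 LIMITS OF PASS-EFFICIENT ALGORITHMS

### 4.1 Positive semidefinite matrices

**Theorem 1.** *If a $(q,dn)$-algorithm for entry streams guarantees $\rho$ on p.s.d. matrices, then*
$$\rho=O\Big(\sqrt q\,(d/n)^{1/(2q+5)}\Big).$$

We first divide a spiked matrix among $p=q+1$ players. Fix $\gamma\ge1$ and $r\ge6$, and put $\theta=\gamma\sqrt r$ and $\mu=100\gamma$. Draw independently $v\sim\omega$ and standard Gaussian $r\times r$ matrices $Y_j,W_j$ for $j\in[p]$. Let $\bar Y$ be the average of the $Y_j$. Player $j$ receives
$$X_j=Z_j+W_j,\qquad\text{where}\quad Z_j=\frac\theta p\,vv^T+\mu(Y_j-\bar Y).$$
The terms $\mu(Y_j-\bar Y)$ conceal $v$ but cancel in the sum, so $\sum_jZ_j=\theta vv^T$.

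**Lemma 2.** *Suppose the players speak in cyclic order, $q$ times each, using messages of $s\ge r$ bits. If $y$ is a function of the messages and $\|y\|\le1$, then*
$$\mathbb E\langle y,v\rangle^2\le(C\gamma^2)^q\,p^2s/r^2 .$$

The proof is in Appendix A.1. The idea is that, while one player is silent, the others together learn nothing new about $v$. Changing the silent player multiplies the information by $O(\gamma^2)$, up to an additive term, and this happens $q$ times.

**Proof of Theorem 1.** Set $\gamma=c_0(n/d)^{1/(2q+5)}$ for a small constant $c_0$. If $\gamma<1$, the claim follows from $R\le1$. Otherwise let $b=\lceil p^3\gamma^2\rceil$ and $r=\lfloor n/b\rfloor$. Since $n\ge(\gamma/c_0)^{2q+5}$, we have $r\ge\max\{6,n/(2b)\}$.

Fix symmetric $b\times b$ zero-one matrices $E_1,\dots,E_p$ with $\sum_jE_j=J_b$ and $\|E_j-J_b/p\|\le C\sqrt b$. Assigning each upper-triangular position to a random $j$ gives such matrices with positive probability. Define
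$$A=\nu I+\sum_j(X_j+X_j^T)\otimes E_j,$$
with $\nu$ chosen below, and pad it with zeros to size $n$. The $E_j$ have disjoint supports, so every entry is known to some player. The stream lists the entries player by player.

Before padding, $A=\nu I+\frac{2\theta}{p}vv^T\otimes J_b+\Xi$, where
$$\Xi=\frac1p\sum_j(W_j+W_j^T)\otimes J_b+\sum_j(X_j+X_j^T)\otimes(E_j-J_b/p).$$
Since $\mathbb E\|X_j\|\le C\gamma\sqrt r$,
$$\mathbb E\|\Xi\|\le4b\sqrt{r/p}+Cp\gamma\sqrt{rb}\le C_1b\sqrt{r/p}.$$
Take $\nu=100C_1b\sqrt{r/p}$. With probability at least $0.99$ we have $\|\Xi\|\le\nu$. In that case $A$ is p.s.d. and $\lambda_1\ge2\theta b/p$.

Normalize the output $\hat u$, and let $y_i$ be the sum of its $i$-th block of $b$ coordinates, divided by $\sqrt b$. Then $\|y\|\le1$, and on the event above
$$R(\hat u)\le\frac{\nu p}{\theta b}+\langle y,v\rangle^2\le\frac{C\sqrt p}{\gamma}+\langle y,v\rangle^2 .$$
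By Lemma 2,
$$\mathbb E\langle y,v\rangle^2\le16\,C^qp^8\gamma^{2q+4}\,\frac dn=\frac{16\,C^qp^8c_0^{2q+5}}{\gamma}\le\frac1\gamma$$
when $c_0$ is small enough. Markov's inequality now shows that, with probability at least $0.89$, the input is p.s.d. and $R(\hat u)=O(\sqrt p/\gamma)$. ∎

**Remark 1.** For fixed $q$ and $\tilde O(n)$ space, RSVD with $q+2$ passes matches every $q$-pass algorithm up to logarithmic factors. If entries may receive several additive updates, we can take $A=\nu I+\sum_j(X_j+X_j^T)$ with $r=n$. The same proof then gives the exponent $1/(2q+1)$.

### 4.2 Indefinite matrices

We begin with an algorithm that needs no assumption on the spectrum. Let $m=\lceil\sqrt{dn}\rceil$ and $b=\lceil n/m\rceil$. Add isolated vertices so that $n=mb$. Deleting them from the output can only increase a positive Rayleigh quotient.

> **Algorithm 1: SignedSketch**
> 1. Partition $[n]$ uniformly at random into $m$ blocks of size $b$, and draw independent uniform signs $\xi_i$. Set $S_{ik}=\xi_i$ if $i$ lies in block $k$, and $S_{ik}=0$ otherwise.
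> 2. In one pass, compute $B=S^TAS$ and an entry $A_{ij}$ of largest magnitude $\alpha$.
> 3. If $\alpha\ge\lambda_1(B)/b$, return $e_i+\operatorname{sign}(A_{ij})e_j$. Otherwise return $S$ times a top eigenvector of $B$.

Since $S^TS=bI$, the output has Rayleigh quotient $\max\{\alpha,\lambda_1(B)/b\}$. The next lemma is proved in Appendix B.1.

**Lemma 3.** *Let $A$ be a signed graph, $u$ a fixed unit vector and $x=S^Tu$. Let $B^\circ$ be $B$ with its diagonal set to zero. Then $\mathbb E\|x\|^2=1$, $\mathbb E(\operatorname{tr}B)^2\le2m\alpha^2b^2$, and*
$$\mathbb E|x^TB^\circ x-u^TAu|+\mathbb E|x^T(B-B^\circ)x|\le C\big(\alpha b+\|Au\|/\sqrt m\big).$$

**Theorem 2.** *SignedSketch makes one pass over an entry stream, uses $O(dn)$ words, and guarantees $\Omega(\sqrt{d/n})$ on signed graphs.*

**Proof.** Fix a small constant $c$. If $\alpha\ge c\lambda_1/b$, we are done. Otherwise apply Lemma 3 to a top eigenvector $u$, for which $\|Au\|=\lambda_1$. With probability at least $0.9$, both $x^TBx\ge\lambda_1/2$ and $\|x\|^2\le20$ hold. Then $\lambda_1(B)/b\ge\lambda_1/(40b)$. ∎

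Further passes give little improvement.

**Theorem 3.** *If a $(q,dn)$-algorithm for row streams guarantees $\rho$ on signed graphs, then*
$$\rho=O\big(q^4\sqrt{d/n}\big).$$

Let $L=4q$, $r=\lceil200q\sqrt s\rceil$ and $v_0=\mathbf 1/\sqrt r$. Draw independent Haar matrices $G_1,\dots,G_L\in SO(r)$, and set $v_t=G_tv_{t-1}$. Bob holds $G_t$ for odd $t$, and Alice holds it for even $t$.

Put $\ell=2L$ and $N=\ell r=O(q^2\sqrt s)$. For $y=(y_1,\dots,y_\ell)\in(\mathbb R^r)^\ell$, define the symmetric matrix $\mathcal L$ by
$$y^T\mathcal Ly=\|(I-v_0v_0^T)y_1\|^2+\sum_{t=1}^{L}\|y_{2t}-G_ty_{2t-1}\|^2+\sum_{t=1}^{L-1}\|y_{2t+1}-y_{2t}\|^2.\tag{1}$$
Let $\delta=1/(4\ell^2)$ and $\Sigma=\delta I-\mathcal L$. This matrix has three useful properties.

- The unit vector $z$ with blocks $z_i=v_{\lfloor i/2\rfloor}/\sqrt\ell$ satisfies $z^T\Sigma z=\delta$.
- We have $\|\Sigma\|\le4$, and the diagonal entries lie in $[-2,0]$.
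- The rows in blocks $2t-1$ and $2t$ are known to the holder of $G_t$. We assign these blocks to that player.

**Lemma 4.** *Suppose Alice and Bob alternate $2q$ messages of $s$ bits, starting with Alice. If $y$ is a function of the messages, then $\mathbb P[y^T\Sigma y>0]\le0.03$.*

The proof is in Appendix A.2. A vector with $y^T\Sigma y>0$ must correlate with $v_t$ along most of the chain. The protocol advances essentially one step per message, so it reaches only halfway.

**Proof of Theorem 3.** If $N>n$, the bound is trivial. Otherwise put $b=\lfloor n/N\rfloor$. Let $A$ be $\Sigma\otimes J_b$ with its diagonal set to zero, padded with isolated vertices. List Alice's rows first, so that the algorithm gives a protocol as in Lemma 4.

Before padding, $A=\Sigma\otimes J_b+D$ with $0\preceq D\preceq2I$. The vector $z\otimes\mathbf 1$ shows that $\lambda_1\ge\delta b$. Let $y\in\mathbb R^N$ sum the output $\hat u$ over the $b$ copies of each coordinate. Then
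$$\hat u^TA\hat u\le y^T\Sigma y+2\|\hat u\|^2 .$$
With probability at least $0.97$, the Rayleigh quotient is therefore at most $2$. Hence $R(\hat u)\le2/(\delta b)=O(q^4\sqrt s/n)$. ∎

**Remark 2.** For fixed $q$, Theorems 2 and 3 determine the optimal ratio at every memory size, up to the difference between bits and words. With $\tilde O(n)$ space, a constant ratio needs $\tilde\Omega(n^{1/8})$ passes. In particular, no algorithm attains the rate of Tzeng et al. for indefinite matrices without an additional assumption.

## 5 EXTENSION: UNWEIGHTED GRAPHS

The weights in Theorem 3 can be removed by embedding $\Sigma$ in a random subspace and rounding its entries. Define
$$\Lambda=\frac{n}{q^3(dn)^{1/4}\sqrt{\ln n}}.$$

**Theorem 4.** *Suppose $\Lambda\ge C_0\sqrt n$ for a sufficiently large constant $C_0$. There is a distribution on complete unweighted signed graphs such that, for every $(q,dn)$-algorithm for row streams, with probability at least $0.9$,*
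$$\lambda_1=\Omega(\Lambda)\qquad\text{and}\qquad\hat u^TA\hat u\le C\sqrt n\,\|\hat u\|^2 .$$
*Consequently, every guarantee on unweighted signed graphs is $O\big(q^3\sqrt{\ln n}\,(d/n)^{1/4}\big)$.*

The proof is in Appendix C.1. For fixed $q$, the size of the hidden eigenvalue is optimal up to logarithmic factors, as the following theorem shows.

**Theorem 5.** *Let $A$ be symmetric and let $m\ge4$. Put $\eta=\|A\|_F/\sqrt m$, and suppose $\lambda_1\ge2\eta$. Two passes over a row stream, with $O(n+m^2)$ words and the free random tape, give $R(\hat u)\ge1-190\eta/\lambda_1$ with probability at least $0.9$.*

The proof is in Appendix B.2.

**Remark 3.** Unweighted graphs have $\|A\|_F\le n$. Consider row streams and $\tilde O(n)$ space, and fix $\varepsilon\in(0,1/4)$. If $\lambda_1\ge n^{3/4+\varepsilon}$, two passes give $R=1-o(1)$. If only $\lambda_1\ge n^{3/4-\varepsilon}$ is promised, exceeding the Rayleigh quotient $C\sqrt n$ takes $\tilde\Omega(n^{\varepsilon/3})$ passes.

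## 6 APPLICATIONS

### 6.1 Detection of 2 conflicting groups

The task is to maximize the polarity $x^TAx/x^Tx$ over nonzero $x\in\{0,\pm1\}^n$. Bonchi et al. (2019) obtain an $O(\sqrt n)$-approximation from an exact top eigenvector. Using RSVD instead gives $O(n^{1/2+1/(2q+1)})$ under the assumption of Tzeng et al. Without a memory limit, $\tilde O(n^{1/3})$ is achievable in polynomial time (Bhaskara et al., 2012). We determine the best factor for few passes and near-linear space.

**Theorem 6.** *For weighted signed graphs:*

1. *One pass over an entry stream, $O(n)$ words and polynomial time suffice for an $O(\sqrt n\ln^2n)$-approximation with probability at least $2/3$.*
2. *Every $(q,dn)$-algorithm for row streams that succeeds with probability at least $2/3$ has approximation factor $\Omega\big(\sqrt{n/d}\,/(q^4\sqrt{\ln n})\big)$.*

The proof is in Appendix C.2.

### 6.2 Detection of 2 communities

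Let $G$ be a graph with adjacency matrix $A_G$ and degree vector $g$. Its modularity matrix is $M=A_G-gg^T/(\mathbf 1^Tg)$. Up to normalization, the task is to maximize $x^TMx$ over $x\in\{\pm1\}^n$.

**Corollary 1.** *On simple unweighted graphs given as row streams of $A_G$, every $(q,dn)$-algorithm for this task that succeeds with probability at least $2/3$ has approximation factor*
$$\Omega\big((n/d)^{1/4}/(q^3\ln^{3/2}n)\big).$$

The proof is in Appendix C.3.

## 7 CONCLUSION

We have bounded the Rayleigh quotient attainable by any algorithm with few passes over a stored matrix. RSVD is within two passes of optimal on p.s.d. matrices. On weighted signed graphs, a one-pass sketch has the optimal exponent among all algorithms with $n^{o(1)}$ passes.

Three gaps remain. The p.s.d. exponent lies between $1/(2q+5)$ and $1/(2q+1)$. The exponent for unweighted signed graphs lies between $1/4$ and $1/2$. Finally, we do not know the correct power of $q$ in Theorem 3.

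## A Proofs of the communication lemmas

### A.1 Proof of Lemma 2

The protocol sends at most $H=p^2s$ bits. Let $\tau$ consist of a fixed number of its initial messages. For a player $a$, write $Z_{-a}=(Z_j)_{j\ne a}$ and
$$\mathcal I_\tau(a)=I(v;\tau\mid Z_{-a})=\mathbb E\,\mathrm{KL}(\pi\|\pi_0).$$
Here $\pi_0$ is the law of $v$ given $Z_{-a}$, and $\pi$ is its law given $(Z_{-a},\tau)$.

**(i) Curvature of $\pi_0$.** Put $T=\sum_{j\ne a}Z_j$. Given $v$, the $Z_j$ are distributed as independent matrices with $\mathcal N(0,\mu^2)$ entries, conditioned to sum to $\theta vv^T$. Since $\|vv^T\|_F=1$, Bayes' rule gives
$$\frac{d\pi_0}{d\omega}(v)\propto\exp\big(\theta\,v^TTv/\mu^2\big).$$
We have $T=\theta(1-1/p)vv^T-\mu(Y_a-\bar Y)$. Thus the event $\mathcal E=\{\|T\|\le\theta+3\mu\sqrt r\}$, which is determined by $Z_{-a}$, fails with probability at most $e^{-r/2}$.

On $\mathcal E$, the spherical Hessian of the exponent has norm at most $4\theta\|T\|/\mu^2\le r/8$. Lemma 1 therefore applies to $\pi_0$ with $\kappa=r/2$.

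**(ii) Correlation with known matrices.** Let $D$ be a matrix determined by $(Z_{-a},\tau)$, with $\|D\|\le h$ for a fixed $h$. The law $\pi_0$ is symmetric under $v\mapsto-v$. On $\mathcal E$, Lemma 1(3) applied to each row gives $\mathbb E_{\pi_0}\|Dv\|^2\le2\|D\|_F^2/r$. Coupling $\pi$ with $\pi_0$ gives
$$\mathbb E_\pi\|Dv\|^2\le2\,\mathbb E_{\pi_0}\|Dv\|^2+2h^2W_2^2(\pi,\pi_0).$$
Using Lemma 1(2) and averaging,
$$\mathbb E\|Dv\|^2\le\frac4r\,\mathbb E\|D\|_F^2+\frac{8h^2}r\,\mathcal I_\tau(a)+h^2e^{-r/2}.\tag{2}$$

**(iii) Information and gradients.** By the rectangle property, the indicator of a value of $\tau$ is a product $\prod_jf_j(X_j)$. Let $F_j(Z)=\mathbb E f_j(Z+W)$ for a standard Gaussian matrix $W$. When this value of $\tau$ has positive probability, each $F_j$ is smooth and positive. Differentiating the Gaussian density shows that
$$\Gamma_a:=\nabla\ln F_a(Z_a)=\mathbb E[W_a\mid v,Z_1,\dots,Z_p,\tau].$$
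In particular, $\Gamma_a$ is determined by $(Z_a,\tau)$. Put $\tilde\Gamma_a=\Gamma_a+\Gamma_a^T$.

Since $Z_a=\theta vv^T-T$, the density $d\pi/d\pi_0$ is proportional to $F_a(\theta vv^T-T)$. The spherical gradient of its logarithm has norm at most $\theta\|\tilde\Gamma_av\|$. We apply Lemma 1(1) on $\mathcal E$. Off $\mathcal E$, the conditional information is at most $H$. Hence
$$\mathcal I_\tau(a)\le\gamma^2\,\mathbb E\|\tilde\Gamma_av\|^2+He^{-r/2}.\tag{3}$$

**(iv) Changing the omitted player.** A distribution with mean $\Gamma$ has divergence at least $\|\Gamma\|_F^2/2$ from the standard Gaussian. Therefore
$$\mathbb E\|\Gamma_a\|_F^2\le2I(W_a;\tau\mid v,Z_1,\dots,Z_p)\le2H.$$
Let $D=\tilde\Gamma_a\min\{1,6\sqrt r/\|\tilde\Gamma_a\|\}$. Then $\|D\|\le6\sqrt r$ and $\mathbb E\|D\|_F^2\le8H$. By conditional Jensen's inequality,
$$\mathbb E\|\tilde\Gamma_a-D\|^2\le4\,\mathbb E(\|W_a\|-3\sqrt r)_+^2\le8e^{-r/2}.$$

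For any $a'\ne a$, the matrix $D$ is determined by $(Z_{-a'},\tau)$. We may thus apply (2) with $a'$ in place of $a$. Combining the result with (3), and using $H\ge r$ and $\gamma\ge1$, gives
$$\mathcal I_\tau(a)\le C\gamma^2\big(\mathcal I_\tau(a')+H/r\big)\qquad(a\ne a').\tag{4}$$

**(v) Iteration.** Divide the $q(q+1)$ messages into $q+1$ epochs of $q$ consecutive messages. Exactly one player $a_t$ is silent in epoch $t$. Since $a_t\equiv1-t\pmod{q+1}$, we have $a_t\ne a_{t-1}$. Let $\tau_t$ contain the first $t$ epochs.

The messages of epoch $t$ are determined by $\tau_{t-1}$ and $(X_j)_{j\ne a_t}$. By the rectangle property, the law of these inputs given $(v,Z_{-a_t},\tau_{t-1})$ does not depend on $v$. Thus
$$\mathcal I_{\tau_t}(a_t)=\mathcal I_{\tau_{t-1}}(a_t).$$
In particular, $\mathcal I_{\tau_1}(a_1)=0$. Applying (4) at each of the $q$ changes of epoch yields
$$\mathcal I_{\tau_{q+1}}(a_{q+1})\le(C\gamma^2)^qH/r.$$
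The lemma follows from (2) with $D=y^T$ and $h=1$. ∎

### A.2 Proof of Lemma 4

Write $M=(M_1,M_2,\dots)$ for the messages, with $M_t$ empty for $t>2q$. The sender of $M_t$ does not hold $G_t$. Define
$$\mathcal F_t=(M_{\le t},G_{<t}),\qquad\Delta_t^2=\mathbb E\,W_2^2\big(\mathrm{law}(v_t\mid\mathcal F_t),\omega\big).$$
Alice's first message is independent of $G_1$, so $\Delta_1=0$.

**(i) One step of the chain.** Given $\mathcal F_t$, the players' inputs are independent. The pair $(M_{t+1},G_t)$ is then determined by one player's input, while $G_{t+1}$ belongs to the other. So $G_{t+1}$ has the same law $\pi_t$ given $\mathcal F_{t+1}$ as given $\mathcal F_t$.

For a unit vector $w$, let $\Phi_t(w)$ be the $W_2$ distance between $\omega$ and the law of $Gw$ with $G\sim\pi_t$. This function is determined by $\mathcal F_t$, and it is $1$-Lipschitz because $G$ is an isometry. Moreover, $\Delta_{t+1}^2=\mathbb E\Phi_t(v_t)^2$. Couple $v_t$ optimally with a uniform vector, conditionally on $\mathcal F_t$. Minkowski's inequality gives
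$$\Delta_{t+1}\le\Delta_t+\Big(\mathbb E\int\Phi_t^2\,d\omega\Big)^{1/2}.$$

Next couple $G\sim\pi_t$ optimally with a Haar matrix $G'$. Since $G'w\sim\omega$ for every unit $w$, Lemma 1(2) gives
$$\int\Phi_t^2\,d\omega\le\frac{\mathbb E_{G,G'}\|G-G'\|_F^2}{r}\le\frac{8\,\mathrm{KL}(\pi_t\|\mathrm{Haar})}{r(r-2)}.$$

**(ii) Summing the steps.** The matrices are independent, so
$$\mathbb E\,\mathrm{KL}(\pi_t\|\mathrm{Haar})=I(G_{t+1};\mathcal F_t)\le I(G_{t+1};M\mid G_{\le t}).$$
By the chain rule, these quantities sum to at most $2qs$. Cauchy–Schwarz now gives, for all $t\le L$,
$$\Delta_t\le\sqrt{\frac{16Lqs}{r(r-2)}}\le0.041.$$
For $t\ge2q$, any unit vector $w$ computed from $M$ is determined by $\mathcal F_t$. Hence
$$\mathbb E\langle w,v_t\rangle^2\le(r^{-1/2}+\Delta_t)^2\le0.015.\tag{5}$$

**(iii) Positive vectors follow the chain.** Normalize $y$; the case $y=0$ is immediate. Telescoping along the chain bounds $\|y_i-\langle y_1,v_0\rangle v_{\lfloor i/2\rfloor}\|$ by the sum of the $\ell$ norms in (1). This sum is at most $(\ell\,y^T\mathcal Ly)^{1/2}$. Squaring and summing over $i$ gives
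$$1-\langle y,z\rangle^2\le\ell^2\,y^T\mathcal Ly.$$
Thus $y^T\Sigma y>0$ implies $\langle y,z\rangle^2>3/4$.

On the other hand, let $w_i=y_i/\|y_i\|$, or a fixed unit vector if $y_i=0$. By Cauchy–Schwarz,
$$\langle y,z\rangle^2\le\frac12+\frac1\ell\sum_{i>\ell/2}\langle w_i,v_{\lfloor i/2\rfloor}\rangle^2.$$
Every index in the sum has $\lfloor i/2\rfloor\ge2q$. By (5), the last term has expectation at most $0.0075$. It exceeds $1/4$ with probability at most $0.03$. ∎

## B Proofs of the algorithmic guarantees

### B.1 Proof of Lemma 3

Write $i\sim j$ if $i$ and $j$ are distinct and share a block. Then $SS^Tu=u+e$, where $e_i=\xi_i\sum_{j\sim i}\xi_ju_j$.

Condition on the partition, and denote restriction to block $k$ by the subscript $(k)$. The vectors $e_{(k)}$ are independent and centered, with
$$\mathrm{Cov}(e_{(k)})\preceq\|u_{(k)}\|^2I+u_{(k)}u_{(k)}^T\preceq2\|u_{(k)}\|^2I.$$
Let $A^{\rm in}$ be the block-diagonal part of $A$, and put $A^{\rm out}=A-A^{\rm in}$. Then
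$$x^TB^\circ x-u^TAu=-u^TA^{\rm in}u-2(A^{\rm in}u)^Te+e^TA^{\rm out}e+2(Au)^Te.$$

Every $b\times b$ block of $A$ has Frobenius norm at most $\alpha b$. Hence the first term has magnitude at most $\alpha b$, and the second has second moment at most $8\alpha^2b^2$. For the third,
$$\mathbb E(e^TA^{\rm out}e)^2=2\sum_{k\ne l}\mathbb E\big(e_{(k)}^TA_{(k)(l)}e_{(l)}\big)^2\le8\alpha^2b^2.$$
For the fourth, put $w=Au$ and average over the partition as well. Since $\mathbb P[i\sim j]\le1/m$,
$$\mathbb E(w^Te)^2\le\frac1m\sum_{i<j}(w_iu_j+w_ju_i)^2\le\frac{2\|w\|^2}m.$$

Given the partition, the entries $B_{kk}$ are independent and centered, with second moments at most $2\alpha^2b^2$. This proves the trace bound. Finally, $\mathbb Ex_k^2=\|u_{(k)}\|^2$ and $\mathbb Ex_k^4\le3\|u_{(k)}\|^4$. So $\mathbb E\|x\|^2=1$, and Cauchy–Schwarz gives $\mathbb E\sum_kx_k^2|B_{kk}|\le\sqrt6\,\alpha b$. ∎

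### B.2 Proof of Theorem 5

Read independent standard Gaussian matrices $S\in\mathbb R^{n\times m}$ and $T\in\mathbb R^{n\times m'}$ from the tape, where $m'=Cm$. In the first pass, compute $\eta$, $Y_1=T^TAS$ and $Y_2=T^TA^2S$. The last is possible because $Y_2=\sum_i(T^Ta_i)(a_i^TS)$, where the $a_i^T$ are the rows of $A$.

Find the largest multiple $\zeta$ of $\eta$ in $[0,\|A\|_F]$ for which some $x$ satisfies
$$Y_1x\ne0,\qquad\|(Y_2-\zeta Y_1)x\|\le63\eta\|Y_1x\|.\tag{6}$$
In the second pass, output $\hat u=ASx$.

With probability at least $0.98$, the map $T^T/\sqrt{m'}$ changes norms by a factor in $[1/2,3/2]$ on the range of $[AS,\ A^2S]$. Then (6) implies $\|A\hat u-\zeta\hat u\|\le189\eta\|\hat u\|$. The Rayleigh quotient is therefore at least $\zeta-189\eta$. It remains to show that $\zeta\ge\lambda_1-\eta$.

Let the columns of $U$ be orthonormal eigenvectors for the eigenvalues with $|\lambda_i|\ge\lambda_1$, starting with a top eigenvector $u_1$. Their number is $k\le\|A\|_F^2/\lambda_1^2\le m/4$. Set $x^*=(U^TS)^+e_1$. Then $Sx^*=u_1+e$, where $e=(I-UU^T)Sx^*$.

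The matrices $U^TS$ and $(I-UU^T)S$ are independent. The mean of an inverse Wishart matrix gives $\mathbb E\|x^*\|^2=1/(m-k-1)\le2/m$. Thus $\mathbb E\|Ae\|^2\le2\eta^2$, and $\|Ae\|\le10\eta$ with probability at least $0.98$.

The vector $w=ASx^*=\lambda_1u_1+Ae$ has norm at least $\lambda_1$. Since $Ae$ is orthogonal to the columns of $U$,
$$\|(A-\lambda_1I)w\|\le2\lambda_1\|Ae\|\le20\eta\|w\|.$$
Hence $x^*$ satisfies (6) at a grid point in $[\lambda_1-\eta,\lambda_1]$. ∎

## C Proofs for unweighted graphs and the applications

### C.1 Proof of Theorem 4

For $C_0$ large enough, the hypothesis gives $\sqrt n\le N\le n/100$. Give Alice the first $\lceil n/2\rceil$ vertices and Bob the rest. Let $F\in\mathbb R^{n\times N}$ be public, with independent standard Gaussian entries wherever the vertex and the coordinate belong to the same player, and zeros elsewhere.

Put $K=F\Sigma F^T$ and $\beta=1/(12\sqrt{N\ln n})$. Using public randomness, draw $A_{ij}=A_{ji}\in\{\pm1\}$ independently for $i<j$, with mean $\beta K_{ij}$ clipped to $[-1,1]$. Set $A_{ii}=0$. Each player can generate his or her own rows.

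The following hold together with probability $1-o(1)$.

- All singular values of $F$ lie in $[\sqrt n/4,2\sqrt n]$.
- Every row $f_i$ of $F$ has $\|f_i\|^2\le N$. Hence $|K_{ii}|\le4N$.
- No clipping occurs. Indeed, given $\Sigma$ and $f_j$, the entry $K_{ij}$ with $i\ne j$ is a centered Gaussian of variance at most $16\|f_j\|^2$.
- We have $\|A-\beta K\|\le C\sqrt n$. The off-diagonal errors are independent and centered, and the diagonal errors are at most $4\beta N\le\sqrt n$.

Let $x=F(F^TF)^{-1}z$. Then $F^Tx=z$ and $\|x\|\le4/\sqrt n$, so
$$\frac{x^TAx}{\|x\|^2}\ge\frac{\beta\delta n}{16}-C\sqrt n=\Omega(\Lambda).\tag{7}$$
For the output, fix the public randomness and apply Lemma 4 to $y=F^T\hat u$. With probability at least $0.97$ we have $\hat u^TK\hat u\le0$, and then $\hat u^TA\hat u\le C\sqrt n\|\hat u\|^2$.

Dividing by (7) gives the bound on the guarantee. That bound is trivial when $\Lambda<C_0\sqrt n$. ∎

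### C.2 Proof of Theorem 6

**(1)** Pad $n$ to a square, and run steps 1 and 2 of SignedSketch with $m=b=\sqrt n$. Let OPT be the optimal polarity. The heaviest edge has polarity $\alpha$, so assume $\alpha b\ln n<\mathrm{OPT}$.

Let $\chi$ be an optimal solution, with support size $k$. Since $\mathrm{OPT}\le\alpha k$, we have $k\ge b\ln n$. Adding a vertex cannot improve $\chi$, so $|(A\chi)_i|\le\mathrm{OPT}/2$ off its support. Deleting a vertex cannot improve it either, so $\chi_i(A\chi)_i\ge0$ on its support. These last quantities sum to $k\,\mathrm{OPT}$, and each is at most $\alpha k$. For $u=\chi/\sqrt k$, it follows that
$$\frac{\|Au\|^2}m\le\frac{\alpha k\,\mathrm{OPT}}m+\frac{n\,\mathrm{OPT}^2}{4km}\le\frac{2\,\mathrm{OPT}^2}{\ln n}.$$

By Lemma 3, with probability $1-o(1)$, the vector $x=S^Tu$ satisfies $x^TB^\circ x\ge\mathrm{OPT}/2$, and $|\operatorname{tr}B|\le\sqrt m\,\mathrm{OPT}$. Since $k/m\ge\ln n$, the hypergeometric Chernoff bound shows that every block contains $O(k/m)$ support vertices with probability $1-o(1)$. Hoeffding's inequality then gives $\|x\|_\infty^2=O(\ln n/m)$ with probability $1-o(1)$. Therefore
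$$\max_{y\in[-1,1]^m}y^TB^\circ y=\Omega(m\,\mathrm{OPT}/\ln n).$$

For a symmetric matrix with zero diagonal, the randomized polynomial-time algorithm of Charikar and Wirth (2004) finds $y\in\{\pm1\}^m$ attaining an $\Omega(1/\ln m)$ fraction of this maximum. Repetition makes it succeed with probability $1-o(1)$. The polarity of $Sy$ is then
$$\frac{y^TB^\circ y+\operatorname{tr}B}{n}=\Omega\Big(\frac{\mathrm{OPT}}{\sqrt n\ln^2n}\Big).$$
We return the better of $Sy$ and the heaviest edge.

**(2)** We may assume $N\le n$, and we use the instance of Theorem 3. With probability at least $0.97$, the output has polarity at most $2$.

To bound OPT from below, we use the rounding of Bonchi et al. (2019). For nonzero $x$, independently set $\chi_i=\operatorname{sign}(x_i)$ with probability $|x_i|/\|x\|_\infty$, and $\chi_i=0$ otherwise. Taking expectations in $\chi^TA\chi\le\mathrm{OPT}\,\|\chi\|^2$ gives
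$$\mathrm{OPT}\ge\frac{x^TAx}{\|x\|_1\|x\|_\infty}.$$

Take $x=z\otimes\mathbf 1$. Then $x^TAx\ge\delta b^2$ and $\|x\|_1\le b\sqrt N$. Each $v_t$ with $t\ge1$ is uniform on the sphere, so $\|x\|_\infty=O(\sqrt{\ln n/N})$ with probability $1-o(1)$. Hence
$$\mathrm{OPT}=\Omega\big(\delta b/\sqrt{\ln n}\big)=\Omega\big(\sqrt{n/d}\,/(q^4\sqrt{\ln n})\big).\qquad∎$$

### C.3 Proof of Corollary 1

We may assume $\Lambda\ge C\sqrt n\ln n$ for a large constant $C$, since otherwise the bound is trivial. Take $A$ from Appendix C.1, and let $G$ consist of its positive edges. Then $A_G=(A+J_n-I)/2$.

With probability $1-o(1)$ we have $\|F^T\mathbf 1\|=O(\sqrt{nN})$, and hence
$$\|A\mathbf 1\|\le4\beta\|F\|\,\|F^T\mathbf 1\|+Cn=O(n).$$
The degree vector is therefore $g=\frac n2(\mathbf 1+w)$ with $\|w\|=O(1)$. It follows that $\|gg^T/(\mathbf 1^Tg)-J_n/2\|=O(\sqrt n)$, and so $\|M-A/2\|=O(\sqrt n)$. By Theorem 4, the output $\chi\in\{\pm1\}^n$ has $\chi^TM\chi\le Cn^{3/2}$ with probability at least $0.9-o(1)$.

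Now consider the vector $x$ in (7). Each of its two halves has a rotation-invariant law, so $\|x\|_\infty^2=O(\|x\|^2\ln n/n)$ with probability $1-o(1)$. Draw independent signs $\chi'_i$ with means $x_i/\|x\|_\infty$. Since $A$ has zero diagonal,
$$\mathbb E\,\chi'^TM\chi'\ge\frac{x^TAx}{2\|x\|_\infty^2}-Cn^{3/2}=\Omega(n\Lambda/\ln n).$$
The approximation factor is thus $\Omega\big(\Lambda/(\sqrt n\ln n)\big)$, which is the stated bound. ∎
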